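# Random Shifts: Acceleration with Quantized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted compression removes the variance caused by compressing a model, but it relies on the workers holding some vector in high precision. We study what is possible when they cannot, so that every point at which a gradient is evaluated, shift included, has only $b$ bits per coordinate. At the lowest precision that can represent the solution, the known guarantees for one worker are no better than the $\kappa$ steps of gradient descent, because accelerated methods accumulate rounding errors. We break this barrier with a method that needs $\kappa^{2/3+o(1)}$ steps, in any dimension and for any smooth convex function. It uses nested shifts that are themselves quantized on randomly shifted grids. The randomness of the grid is necessary: every fixed number format requires $\Omega(\kappa)$ steps in high dimension, even with stochastic rounding and many workers. The same method minimizes the expected loss of the quantized model at the rate $T^{-1+o(1)}$ instead of $T^{-1/2}$, and we show that this exponent is optimal.

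## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{$\star$}$$

where the convex and $L$-smooth loss $f_i$ belongs to worker $i$, and $f$ has a minimizer of norm at most $R$. A server with unlimited memory coordinates the workers. The workers evaluate gradients only at quantized models.

**Compressed iterates.** Khaled and Richtárik (2019) analyzed gradient descent with the gradient taken at a compressed model. It reaches a neighborhood of the solution at the non-accelerated rate. Chraibi et al. (2019) removed the neighborhood by variance reduction. Shulgin and Richtárik (2022) interpreted their methods as *shifted compression* and improved the dependence on the condition number from quadratic to linear.

In the last two works, gradients are evaluated at an uncompressed iterate. Similarly, methods with shifted downlink compression let each worker accumulate a high-precision model (Philippenko and Dieuleveut, 2021; Tyurin and Richtárik, 2023; Condat et al., 2026). This is not possible for a stateless client, or for a device that can hold only quantized weights.

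**Precision bottleneck.** By a volume argument, writing down an $\varepsilon$-solution of $(\star)$ takes $\frac12\log_2(LR^2/\varepsilon)-O(1)$ bits per coordinate. We call this, up to an additive constant, the *minimal precision*. It corresponds to a rounding error of norm $\rho\approx\sqrt{\varepsilon/L}$, and it is enough for gradient descent.

A gradient evaluated at a rounded point is an inexact oracle with error $O(L\rho^2)$ in the sense of Devolder et al. (2014). They proved that, with a general oracle of this kind, every method faster than gradient descent accumulates errors. This suggests that acceleration has to be paid for with extra bits.

**Random grids.** Quantization on a suitable random grid has an exactly Gaussian error (Wilson, 2000; Hegazy et al., 2024). The gradient at the quantized model is then an unbiased gradient of

$$F(x):=\mathbf E f(x+\xi),\qquad \xi\sim\mathcal N\big(0,\tfrac{\rho^2}{d}I\big),$$

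which is the expected loss of the quantized model. Philippenko and Dieuleveut (2021) and Hegazy et al. (2024) noted this link with randomized smoothing (Duchi et al., 2012). Let $\mu\ge0$ be the strong convexity constant of $f$, and put

$$\kappa:=\min\Big\{\frac L\mu,\frac{LR^2}{\varepsilon}\Big\},\qquad \nu:=\frac{L\rho^2}{n\varepsilon}.$$

Accelerated SGD (Lan, 2012), with restarts if $\mu>0$, minimizes $F$ in about $\sqrt\kappa+\kappa\nu$ rounds. This is optimal for general noise of the same variance, and we know of no better dimension-free guarantee for our problem. For one worker at minimal precision it again gives $\kappa$.

*Table 1: Number of rounds, up to factors $2^{O(\sqrt{\log\kappa})}$ and logarithms. The lower bound $\sqrt\kappa$ is known in high dimension (Diakonikolas and Guzmán, 2020).*

| Objective and format | Previous | Our method | Lower bound | Theorem |
|---|---|---|---|---|
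| $F$, random grid | $\sqrt\kappa+\kappa\nu$ | $\sqrt\kappa+\kappa^{2/3}\nu^{1/3}+\nu$ | $\sqrt\kappa+\nu$ | 2, 3 |
| $F$, random grid, $\nu\ge\kappa$ | $\kappa\nu$ | $\nu$ | $\nu$ | 2, 3 |
| $f$, minimal precision, random grid, $n=1$ | $\kappa$ | $\kappa^{2/3}$ | $\sqrt\kappa$ | 2 |
| $f$, minimal precision, fixed format | $\kappa$ | – | $\kappa$ | 4 |

**Summary of contributions.** Table 1 lists the results.

**1. Acceleration at minimal precision.** One worker solves $(\star)$ with $\kappa^{2/3+o(1)}$ gradients, up to logarithms. No fixed format allows this. Hence shifting the grid at random is polynomially more powerful than rounding at random to a given grid.

**2. Optimal rate for the quantized loss.** We remove the factor $\kappa$ from the noise term $\kappa\nu$ when $\nu\ge\kappa$. The remaining term $\nu$ is necessary, even for methods that do not quantize.

**3. Quantization noise is dominated by curvature.** Our main tool, Lemma 2, bounds the effect of the noise at all points simultaneously by a Bregman divergence. It has no dependence on the dimension and needs no regularity of the Hessian.

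**Related techniques.** A noise term free of $\kappa$ is known asymptotically for averaged SGD (Polyak and Juditsky, 1992). Finite-time results such as that of Frostig et al. (2015) use Hessian regularity and evaluate one sample exactly at two points, which quantization does not allow. Nested reference points appear in Zhou et al. (2018). Lemma 2 builds on the martingale coupling of Eldan et al. (2020) and the transport inequality of Talagrand (1996). Our outer loop follows Asi et al. (2021). Theorem 4 combines a smoothed maximum of linear functions (Guzmán and Nemirovski, 2015) with a subspace penalty, an idea used for memory lower bounds by Marsden et al. (2022).

## 2 GENERAL FRAMEWORK

We write $\mathcal X:=\{x:\|x\|\le R\}$, and $\Pi$ for the projection onto $\mathcal X$. We fix $\rho\in(0,R]$ and put $\mathcal N_r:=\mathcal N(0,\frac{r^2}{d}I)$.

### 2.1 Formats

**Definition 1 (Method with $b$-bit models).** In each *round* the server sends every worker a message of $bd$ bits. Worker $i$ decodes a point $p$ and returns $f_i(p)$ and $\nabla f_i(p)$ exactly. The server is unrestricted and may output any point.

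- The format is **fixed** if $p$ always lies in a given set $\mathcal C$ with $|\mathcal C|\le2^{bd}$.
- The format is **random** if $p$ is a function of the current message and of shared random variables that are independent of the problem.

Stochastic rounding, master weights and error feedback on the server are all allowed with a fixed format.

### 2.2 Quantization with a Random Shift

The next lemma is the layered construction of Wilson (2000), used for compression by Hegazy et al. (2024).

**Lemma 1 (Randomly shifted quantizer).** *For every $r>0$ there is a coordinatewise quantizer $\mathcal Q_r$ such that $\mathcal Q_r(x)-x\sim\mathcal N_r$ for all $x$. Its output is determined by shared randomness and an integer vector. For $\|x\|\le\lambda r$, this vector lies in a fixed set of size at most $(5\lambda+7)^d$.*

Each call uses fresh randomness. We build two estimators from this quantizer.

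**Gradients.** The estimator $\mathrm{Grad}_m(y)$ is the average of $\nabla f_i(\mathcal Q_\rho(y))$ over the workers and over $m$ independent repetitions.

**Differences.** Fix a small $r_0\in\{\rho,\rho/2,\rho/4,\dots\}$. Given $x,y\in\mathcal X$, let $r$ be the smallest element of $\{\rho,\rho/2,\dots,r_0\}$ that is at least $\|y-x\|$, and let $r=\rho$ if there is none. Then

$$r^2\le4\|y-x\|^2+r_0^2.\tag{1}$$

If $r=\rho$, put $\mathrm{Diff}_m(y,x):=\mathrm{Grad}_m(y)-\mathrm{Grad}_m(x)$. Otherwise $\mathrm{Diff}_m(y,x)$ is the average, over the workers and $m$ repetitions, of independent copies of

$$\boxed{\ \nabla f_i\big(h+\mathcal Q_r(y-x)\big)-\nabla f_i\big(h+\mathcal Q_r(0)\big),\qquad h=\mathcal Q_{\sqrt{\rho^2-r^2}}(x).\ }\tag{2}$$

The vector $h$ is a **quantized shift**. A shifted compressor in the sense of Shulgin and Richtárik (2022) would encode $y-h$ and so cancel the error of $h$. We encode $y-x$, so this error stays and is common to both queries.

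The total error of each query has law $\mathcal N_\rho$. The two estimators are therefore unbiased for $\nabla F(y)$ and $\nabla F(y)-\nabla F(x)$. They take $m$ and $2m$ rounds. By Lemma 1, a query has at most $(6R/\rho+7)^d\,12^d$ possible codes, so it needs

$$b=\log_2(R/\rho)+8\tag{3}$$

bits per coordinate, plus a header that gives $r$ and the type of the query.

### 2.3 The Meta-Algorithm

Fix an integer $B\ge2$ and the step-sizes $\gamma_j:=B^j/L$. Algorithm 1 makes one long proximal step out of several shorter ones.

> **Algorithm 1** $\mathrm{LOOP}_j(x,\mathcal G,I)$
>
> 1. **Parameters:** level $j\ge1$, center $x\in\mathcal X$, gradient rule $\mathcal G$, number of steps $I$
> 2. Set $y=x$
> 3. **Repeat** $I$ times: $\ y\leftarrow\mathrm{STEP}_{j-1}\big(y,\ \mathcal G(y)+(y-x)/\gamma_j\big)$
> 4. **Return** $y$

Here $\mathrm{STEP}_j(x,g)$ should approximately minimize

$$\Phi_{j,x,g}(u):=\langle g,u-x\rangle+D_F(u,x)+\frac1{2\gamma_j}\|u-x\|^2\tag{4}$$

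over $\mathcal X$, where $D_F$ is the Bregman divergence of $F$. This is the proximal problem for $F$, with $\nabla F(x)$ replaced by $g$. It remains to specify STEP and $\mathcal G$.

## 3 CHOOSING THE SHIFTS

**Assumption 1 (Smoothness).** Each $f_i$ is convex and $L$-smooth.

**Assumption 2 (Convexity).** The function $f$ is $\mu$-strongly convex with $0\le\mu\le L/2$, and its minimum $f^\star$ over $\mathbb R^d$ is attained in $\mathcal X$.

We put $F^\star:=\min_{\mathcal X}F$ and $t:=16B$, and we assume $\varepsilon\le LR^2/2$.

### 3.1 The Noise of Quantized Models

For $a\ge1$, let $k$ be the least positive integer with $nk\ge a(1+\ln(1+nk))$. Define the batch size

$$m(a):=36t^2k=O\big(B^2(1+\tfrac an\log 2a)\big).$$

**Lemma 2 (Noise is dominated by curvature).** *Fix $x,y,z\in\mathcal X$, $\gamma>0$ and $a\ge\max\{1,L\gamma\}$. Let $e$ be the error of $\mathrm{Diff}_{m(a)}(y,x)$. There is a random variable $\Lambda\ge0$ such that, for all $u\in\mathbb R^d$ simultaneously,*

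$$t\,|\langle e,u-z\rangle|\le D_F(u,z)+\frac1{2\gamma}\|u-z\|^2+\Lambda,$$

*and*

$$\mathbf E\Lambda\le\frac La\big[r^2+\gamma D_F(y,z)+\gamma D_F(x,z)\big].$$

*The same holds for the error of $\mathrm{Grad}_{m(a)}(y)$, with $r=\rho$ and without the term containing $x$.*

A bound based on the variance alone would have $L\gamma\,r^2$ in place of $r^2$. The gain is possible because perturbing the model changes the gradient only in directions in which the loss is curved. An error in such a direction cannot move the minimizer far.

### 3.2 Nested Shifts

Each level places its quantized shifts at its own center. Define

$$\begin{aligned}\mathrm{STEP}_0(x,g)&:=\Pi\big(x-g/(2L)\big),\\ \mathrm{STEP}_j(x,g)&:=\mathrm{LOOP}_j\big(x,\ g+\mathrm{Diff}_{m(48B^j)}(\cdot,x),\ 8B\big).\end{aligned}$$

Low levels move their shifts often and use small batches. High levels move them rarely and use large batches. Each query contains at most one shift, so the precision (3) does not grow with the number of levels.

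Only the top level $J\ge1$ estimates a gradient from scratch. For $0<\delta\le3LR^2$, let

$$\mathrm{PROX}(x,\delta):=\mathrm{LOOP}_J\Big(x,\ \mathrm{Grad}_{m(a)},\ \big\lceil4B\ln\tfrac{6LR^2}{\delta}\big\rceil\Big),\qquad a=3\max\Big\{B^J,\frac{L\rho^2}\delta\Big\}.$$

**Theorem 1 (Proximal step).** *Let $x\in\mathcal X$ and $(8B)^JLr_0^2\le\delta/4$. Then $\mathrm{PROX}(x,\delta)$ minimizes $F+\frac1{2\gamma_J}\|\cdot-x\|^2$ over $\mathcal X$ with expected error at most $\delta$. Up to logarithmic factors, it takes*

$$O\Big(8^JB^3\Big(L\gamma_J+\frac{L\rho^2}{n\delta}\Big)\Big)$$

*rounds.*

The condition number $L\gamma_J$ and the noise level are added here, whereas the bound for SGD multiplies them.

### 3.3 Acceleration

We now run accelerated SGD on the Moreau envelope of $F$. Set

$$B=\big\lceil2^{\sqrt{\log_2\kappa}}\big\rceil,\qquad \lambda=\min\big\{\kappa,\max\{1,(\kappa\nu^2)^{1/3}\}\big\}.$$

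Let $J\ge1$ be the least integer with $B^J\ge\lambda$, and put

$$\gamma=\gamma_J,\qquad K=\big\lceil8\sqrt{\kappa/B^J}\big\rceil,\qquad \bar l=\Big\lceil\log_2\frac{128LR^2}\varepsilon\Big\rceil,\qquad \delta=\frac\varepsilon{28K\bar l}.$$

Take the largest admissible $r_0$ with $(8B)^JLr_0^2\le2^{-\bar l}\delta/4$.

> **Algorithm 2** Nested-SHIFT
>
> 1. **Initialize:** $z^0=x^0\in\mathcal X$, $A_0=0$
> 2. **For** $k=1,\dots,K$:
>    - Set $a_k=k\gamma/4$, $\ A_k=A_{k-1}+a_k$, $\ c^k=(A_{k-1}x^{k-1}+a_kz^{k-1})/A_k$
>    - Draw $l\ge1$ with probability $2^{-l}$
>    - Set $p^k=y_0+2^l(y_l-y_{l-1})$ if $l\le\bar l$ and $p^k=y_0$ otherwise, where $y_i=\mathrm{PROX}(c^k,2^{-i}\delta)$
>    - Set $z^k=\Pi\big(z^{k-1}-a_k(c^k-p^k)/\gamma\big)$, $\ x^k=(A_{k-1}x^{k-1}+a_kz^k)/A_k$
> 3. **Return** $\hat x=\mathrm{PROX}(x^K,\varepsilon/4)$

If $\kappa=LR^2/\varepsilon$, we run Algorithm 2 once from $x^0=0$. Otherwise we restart it with targets that halve down to $\varepsilon$. The notation $\tilde{\mathcal O}$ hides a factor $2^{O(\sqrt{\log\kappa})}\operatorname{polylog}(LR^2/\varepsilon)$, which does not depend on $d$.

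**Theorem 2 (Nested-SHIFT).** *Under Assumptions 1 and 2, Nested-SHIFT returns $\hat x$ with*

$$\mathbf EF(\hat x)-F^\star\le\varepsilon,\qquad \mathbf Ef(\hat x)-f^\star\le\varepsilon+\tfrac12L\rho^2.$$

*It uses $\log_2(R/\rho)+8$ bits per coordinate and a header of $O(\log\log(4LR^2/\varepsilon))$ bits. The expected number of rounds is*

$$\tilde{\mathcal O}\big(\sqrt\kappa+\kappa^{2/3}\nu^{1/3}+\nu\big).$$

Taking $\rho^2=\varepsilon/L$ and the target $\varepsilon/2$ gives the result for $(\star)$.

**Corollary 1 (Minimal precision).** *With $\frac12\log_2(LR^2/\varepsilon)+8$ bits per coordinate and the same header, an $\varepsilon$-solution of $(\star)$ is found in $\tilde{\mathcal O}(\sqrt\kappa+\kappa^{2/3}/n^{1/3})$ expected rounds.*

If instead $\rho$ and $n$ are held constant, Theorem 2 minimizes $F$ at the rate $T^{-1+o(1)}$ without strong convexity. Accelerated SGD gives $T^{-1/2}$.

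### 3.4 Lower Bounds

Below, $c$ and $C$ are positive absolute constants. Methods may be randomized, and $T$ bounds the expected number of rounds on every instance. All workers in the hard instances have the same function.

**Theorem 3 (The term $\nu$ is necessary).** *Let $T\ge1$ and $d\ge\log_2(nT)+4$. For every method, even one with unquantized queries, there is an instance with $\mu=L/3$ on which*

$$\mathbf EF(\hat x)-F^\star\ge\frac{c\,L\rho^2}{nT\log^6(2nT)}.$$

Thus Theorem 2 is optimal, up to its hidden factor, whenever $\nu\ge\kappa\ge3$. The last result shows that Corollary 1 needs a random format.

**Theorem 4 (Fixed formats do not accelerate).** *Let $\kappa=LR^2/\varepsilon$, $q\ge0$ and $d\ge C\kappa\log\kappa\log(n\kappa)$. Consider a method with any fixed format of $b\le\frac12\log_2\kappa+q$ bits. If it achieves $\mathbf Ef(\hat x)-f^\star\le\varepsilon$ on all instances with $\mu=L/\kappa$, then*

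$$T\ge c\,\kappa/256^{q}-1.$$

## 4 LIMITATIONS

We do not know whether the exponent $2/3$ is optimal. For one worker at minimal precision, the true exponent lies between $1/2$ and $2/3$. We limit only the precision of the model: gradients and arithmetic are exact, and shared randomness is free. The constants are large, and we make no claim about practical performance.

# Supplementary Material

## A BASIC FACTS

**Bregman divergence.** We write $D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. For convex and $L$-smooth $\phi$,

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2LD_\phi(x,y),\tag{5}$$

$$\langle\nabla\phi(x)-\nabla\phi(y),w\rangle\le D_\phi(y+w,y)+\tfrac L2\|x-y\|^2.\tag{6}$$

To obtain (6), subtract the smoothness bound for $\phi(y)$ from the convexity bound for $\phi(y+w)$, both expanded at $x$.

**Smoothing.** The function $F$ is $L$-smooth and $\mu$-strongly convex, and $f\le F\le f+\frac12L\rho^2$. Consequently,

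$$F(x)-F^\star\le3LR^2\quad\text{for }x\in\mathcal X.\tag{7}$$

**Transport inequality** (Talagrand, 1996). In any dimension, every probability law $\pi$ satisfies

$$W_2^2\big(\pi,\mathcal N(0,s^2I)\big)\le2s^2\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(0,s^2I)\big).\tag{8}$$

## B PROOFS

### B.1 Proof of Lemma 1

We treat each coordinate $x\in\mathbb R$ independently. Let $s=r/\sqrt d$ and $\ell(v)=\sqrt{2\ln(1/v)}$. The shared randomness is a uniform $u\in[0,1)$ and an independent $v\in(0,1)$ with density $(\ell(v)+\ell(1-v))/\sqrt{2\pi}$. Put

$$\Delta=s\big(\ell(v)+\ell(1-v)\big),\qquad k=\lceil x/\Delta-u\rceil,\qquad \mathcal Q_r(x)=\Delta(k+u)-s\,\ell(1-v).$$

Given $v$, the error divided by $s$ is uniform on $[-\ell(1-v),\ell(v))$. Its unconditional density at $w$ is

$$\frac1{\sqrt{2\pi}}\int_0^1\mathbf 1\{-\ell(1-v)\le w<\ell(v)\}\,dv=\frac{e^{-w^2/2}}{\sqrt{2\pi}}.$$

Since $\Delta\ge s\,\ell(1/2)\ge s$, we have $|k|\le|x|/s+1$. The integer vector therefore has norm at most $(\lambda+1)\sqrt d$. By comparing volumes, there are at most $(\sqrt{2\pi e}\,(\lambda+3/2))^d\le(5\lambda+7)^d$ such vectors. ∎

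### B.2 Proof of Lemma 2

Let $H(w):=D_F(z+w,z)+\frac1{2\gamma}\|w\|^2$. Its conjugate $H^*$ is convex and satisfies

$$0\le H^*(v)\le\tfrac\gamma2\|v\|^2.\tag{9}$$

Let $s=r/\sqrt d$. For an integer $k\ge1$, let $\alpha$ range over the $N=nk$ pairs of a worker and a repetition, and let $f_\alpha$ be the function of that worker. Take independent $\zeta_\alpha\sim\mathcal N_{\sqrt{\rho^2-r^2}}$ and $\eta_\alpha\sim\mathcal N_r$, and write $\zeta$ and $\eta$ for the two families. Define

$$p_\alpha=z+\zeta_\alpha+\eta_\alpha,\qquad S_k=\sum_\alpha\Big(\nabla f_\alpha(p_\alpha)-\mathbf E\big[\nabla f_\alpha(p_\alpha)\mid\zeta_\alpha\big]\Big).$$

The covariance of $S_k$ is $N\Sigma$, where $\Sigma$ does not depend on $k$.

We first show that $S_k$ is close to a Gaussian vector that is independent of the errors of the shifts. The coupling is that of Eldan et al. (2020).

**Lemma 3.** *We have $\Sigma\preceq L^2s^2I$. On an extended probability space, $S_k=Z+U$, where $Z\sim\mathcal N(0,N\Sigma)$ is independent of $\zeta$ and $\mathbf E\|U\|^2\le L^2r^2$.*

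*Proof.* Write $\eta_\alpha=sW_\alpha(1)$ for independent Brownian motions, in a filtration in which $\zeta$ is known at time $0$. Itô's formula gives

$$S_k=\sum_\alpha\int_0^1\Gamma_\alpha(\tau)\,dW_\alpha(\tau).$$

Here $\Gamma_\alpha(\tau)/s$ is the Hessian of $f_\alpha*\mathcal N(0,s^2(1-\tau)I)$ at $z+\zeta_\alpha+sW_\alpha(\tau)$. These matrices are independent over $\alpha$, and $0\preceq\Gamma_\alpha\preceq LsI$.

Put $A=\sum_\alpha\Gamma_\alpha^2$ and $\bar A=\mathbf EA$. Then $N\Sigma=\int_0^1\bar A\,d\tau\preceq NL^2s^2I$.

Take a further independent Brownian motion $W'$, and let $A^+$ be the pseudoinverse. Define

$$dW=(A^+)^{1/2}\sum_\alpha\Gamma_\alpha\,dW_\alpha+(I-A^+A)\,dW'.$$

By Lévy's characterization, $W$ is a Brownian motion in this filtration, so it is independent of $\zeta$. Also $S_k=\int A^{1/2}dW$. Set $Z=\int\bar A^{1/2}dW$. Then

$$\mathbf E\|U\|^2=\int_0^1\mathbf E\|A^{1/2}-\bar A^{1/2}\|_{\rm F}^2\,d\tau.$$

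We may restrict to the range of $\bar A$, which almost surely contains that of $A$. With eigenpairs $(a_i,u_i)$ of $A$ and $(\bar a_j,\bar u_j)$ of $\bar A$,

$$\|A^{1/2}-\bar A^{1/2}\|_{\rm F}^2=\sum_{i,j}\big(\sqrt{a_i}-\sqrt{\bar a_j}\big)^2\langle u_i,\bar u_j\rangle^2\le\sum_{i,j}\frac{(a_i-\bar a_j)^2}{\bar a_j}\langle u_i,\bar u_j\rangle^2=\operatorname{tr}\big((A-\bar A)^2\bar A^{-1}\big).$$

By independence, $\mathbf E(A-\bar A)^2\preceq\sum_\alpha\mathbf E\Gamma_\alpha^4\preceq L^2s^2\bar A$. Hence $\mathbf E\|U\|^2\le L^2s^2d$. ∎

**Lemma 4.** *If $N=nk\ge L\gamma$ and $v\sim\mathcal N(0,\Sigma/N)$, then*

$$\mathbf EH^*(v)\le\frac{Lr^2}{N}\big(1+\ln(1+N)\big).$$

*Proof.* Realize $v=Z/N$ as in Lemma 3. Let $O=Z+Z'$, with an independent $Z'\sim\mathcal N(0,L^2s^2I)$. Then $O$ is independent of $\zeta$, and the mutual information satisfies

$$I(\eta;O\mid\zeta)\le I(Z;O)\le\tfrac d2\ln(1+N).$$

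Apply (8) to the conditional law of $\eta$ given $(\zeta,O)$. This gives a copy $\tilde\eta$ of $\eta$ that is independent of $(\zeta,O)$ and satisfies

$$\sum_\alpha\mathbf E\|\eta_\alpha-\tilde\eta_\alpha\|^2\le r^2\ln(1+N).$$

The points $\tilde p_\alpha=z+\zeta_\alpha+\tilde\eta_\alpha$ are independent of $O$. Moreover, $\mathbf E[\nabla f_\alpha(\tilde p_\alpha)\mid\zeta,O]=\mathbf E[\nabla f_\alpha(p_\alpha)\mid\zeta_\alpha]$. Therefore

$$\bar v:=\frac1N\mathbf E[S_k\mid O]=\frac1N\sum_\alpha\mathbf E\big[\nabla f_\alpha(p_\alpha)-\nabla f_\alpha(\tilde p_\alpha)\mid O\big].$$

By (6), almost surely for all rational $w$, and hence for all $w$,

$$\langle\bar v,w\rangle\le D_F(z+w,z)+\frac L{2N}\sum_\alpha\mathbf E\big[\|\eta_\alpha-\tilde\eta_\alpha\|^2\mid O\big].$$

Add the inequality $\langle v-\bar v,w\rangle\le\frac1{2\gamma}\|w\|^2+\frac\gamma2\|v-\bar v\|^2$ and take the supremum over $w$. This yields

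$$\mathbf EH^*(v)\le\frac{Lr^2\ln(1+N)}{2N}+\frac\gamma2\mathbf E\|v-\bar v\|^2.$$

Finally, $N(v-\bar v)=(Z-\mathbf E[Z\mid O])-\mathbf E[U\mid O]$. The two terms are orthogonal. Their second moments are at most $\mathbf E\|Z'\|^2$ and $\mathbf E\|U\|^2$, and each of these is at most $L^2r^2$. The last term in the display is thus at most $\gamma L^2r^2/N^2\le Lr^2/N$. ∎

*Proof of Lemma 2.* Set $\Lambda=H^*(te)+H^*(-te)$. The first claim is Fenchel's inequality.

Let $m=m(a)=36t^2k$ and $N=nk$, so that $N\ge a\ge L\gamma$. Every sample of Diff has the form $\nabla f_\alpha(y+\zeta_\alpha+\eta_\alpha)-\nabla f_\alpha(x+\zeta_\alpha+\eta'_\alpha)$, where $\zeta_\alpha=0$ if $r=\rho$. Compare both gradients with the gradients at $z$ under the same perturbations. This gives

$$e=\frac{S_m-S'_m}{nm}+Y-Y'.$$

Here $Y$ is the centered average of $\nabla f_\alpha(y+\zeta_\alpha+\eta_\alpha)-\nabla f_\alpha(z+\zeta_\alpha+\eta_\alpha)$, and the primed quantities use $x,\eta'$ in place of $y,\eta$. By convexity,

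$$H^*(te)\le\tfrac13H^*\Big(\frac{3tS_m}{nm}\Big)+\tfrac13H^*\Big({-\frac{3tS'_m}{nm}}\Big)+\tfrac16H^*(6tY)+\tfrac16H^*(-6tY').$$

Split $S_m=Z+U$ by Lemma 3. Each of $\pm6tZ/(nm)$ has law $\mathcal N(0,\Sigma/N)$. Convexity, Lemma 4 and (9) give

$$\mathbf EH^*\Big({\pm\frac{3tS_m}{nm}}\Big)\le\frac12\cdot\frac{Lr^2}a+\frac12\cdot\frac{\gamma L^2r^2}{2N^2}\le\frac{3Lr^2}{4a}.$$

By (5), $\mathbf E\|Y\|^2\le2LD_F(y,z)/(nm)$. So (9) gives $\mathbf EH^*(\pm6tY)\le L\gamma D_F(y,z)/a$. The primed terms and $H^*(-te)$ are bounded in the same way. Summing proves the bound on $\mathbf E\Lambda$. For Grad the primed terms are absent. ∎

### B.3 Proof of Theorem 1 (Proximal Step)

Put $\beta_j=((8B)^j-1)Lr_0^2$. We prove by induction that, for all $x\in\mathcal X$ and all $g$,

$$\mathbf E\,\Phi_{j,x,g}\big(\mathrm{STEP}_j(x,g)\big)\le\tfrac12\min_{\mathcal X}\Phi_{j,x,g}+\beta_j.\tag{10}$$

**1) Level zero.** With $w=u-x$,

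$$\langle g,w\rangle+\tfrac L2\|w\|^2\le\Phi_{0,x,g}(u)\le\langle g,w\rangle+L\|w\|^2.$$

The point $\mathrm{STEP}_0(x,g)$ minimizes the upper bound over $\mathcal X$. Evaluating that bound at the midpoint of $x$ and the minimizer of $\Phi_{0,x,g}$ gives (10).

**2) One iteration of Algorithm 1.** Assume (10) at level $j-1$. Write $\gamma=\gamma_j$ and $\Phi=\Phi_{j,x,g}$. For PROX, take $g=\nabla F(x)$, so that $\Phi$ is the proximal objective up to a constant. Let $z$ minimize $\Phi$ over $\mathcal X$. By optimality,

$$V(u):=\Phi(u)-\Phi(z)\ge D_F(u,z)+\tfrac1{2\gamma}\|u-z\|^2\quad\text{for }u\in\mathcal X.\tag{11}$$

Condition on the current point $y$. The vector passed to $\mathrm{STEP}_{j-1}$ is $\nabla\Phi(y)+e$, where $e$ is the error of the estimator. Lemma 2, (1) and (11) give

$$t|\langle e,u-z\rangle|\le V(u)+\Lambda\ \text{ on }\mathcal X,\qquad\mathbf E\Lambda\le\tfrac13\big(V(y)+\Delta\big).\tag{12}$$

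Here $\Delta=V(x)+Lr_0^2$ for STEP, and $\Delta=\delta$ for PROX.

The objective (4) of the lower level equals

$$\Psi(u)=V(u)-V(y)+\langle e,u-y\rangle+\frac{B-1}{2\gamma}\|u-y\|^2.$$

Evaluate it at $u=y+(z-y)/B$. The $1/\gamma$-strong convexity of $\Phi$ cancels the quadratic term, so

$$\min_{\mathcal X}\Psi\le-\frac{V(y)}B+\frac{V(y)+\Lambda}{Bt}.$$

Since (12) holds at all points simultaneously, the next iterate $y^+$ satisfies

$$\Psi(y^+)\ge V(y^+)-V(y)-\frac{V(y^+)+V(y)+2\Lambda}t.$$

Apply (10) at level $j-1$, conditionally on $e$, and use $t=16B$. We get

$$\Big(1-\frac1t\Big)\mathbf EV(y^+)\le\Big(1-\frac6t\Big)V(y)+\frac{9}{4t}\mathbf E\Lambda+\beta_{j-1}.$$

Dividing by $1-1/t$ and using (12),

$$\mathbf EV(y^+)\le\Big(1-\frac5t\Big)V(y)+\frac3t\mathbf E\Lambda+2\beta_{j-1}\le\Big(1-\frac1{4B}\Big)V(y)+\frac\Delta{16B}+2\beta_{j-1}.$$

After $I$ iterations,

$$\mathbf EV(y)\le\exp\Big({-\frac I{4B}}\Big)V(x)+\frac\Delta4+8B\beta_{j-1}.\tag{13}$$

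**3) Accuracy.** For STEP we have $I=8B$, so the right side of (13) is at most $\frac12V(x)+\beta_j$. Since $\Phi(x)=0$, we have $V(x)=-\min_{\mathcal X}\Phi$, and (10) follows at level $j$. For PROX, (7) gives $V(x)\le3LR^2$. The right side of (13) is then at most $\delta/2+\delta/4+\delta/4$.

**4) Rounds.** The cost $T_j$ of $\mathrm{STEP}_j$ satisfies $T_0=0$ and $T_j=8B\,(T_{j-1}+2m(48B^j))$. Hence $T_j=O(8^jB^{j+3}\log B)$. The cost of PROX is $I\,(m(a)+T_{J-1})$, which has the stated order. ∎

### B.4 Proof of Theorem 2 (Nested-SHIFT)

Let $x_F$ minimize $F$ over $\mathcal X$. We first analyze one run, assuming

$$\mathbf E\|x^0-x_F\|^2\le4\kappa\varepsilon/L.\tag{14}$$

The envelope $M(c):=\min_{u\in\mathcal X}\{F(u)+\frac1{2\gamma}\|u-c\|^2\}$ is convex and $1/\gamma$-smooth, and $M(x_F)=F^\star$. Its gradient is $(c-p(c))/\gamma$, where $p(c)$ is the minimizer in its definition.

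**1) Bias and variance.** Condition on the past. Theorem 1 and strong convexity give $\mathbf E\|y_i-p(c^k)\|^2\le2\gamma\delta2^{-i}$. The mean of $p^k$ telescopes to $\mathbf Ey_{\bar l}$, and

$$\mathbf E\|p^k-p(c^k)\|^2\le4\gamma\delta+2\sum_{l=1}^{\bar l}2^l\,\mathbf E\|y_l-y_{l-1}\|^2\le28\bar l\gamma\delta.$$

Hence the gradient error $e^k=(p(c^k)-p^k)/\gamma$ satisfies

$$\mathbf E\|e^k\|^2\le\frac{28\bar l\delta}\gamma=\frac\varepsilon{K\gamma},\qquad\|\mathbf Ee^k\|\le\sqrt{2L\delta\,2^{-\bar l}}\le\frac\varepsilon{8R}.$$

**2) Convergence.** We have $a_k^2\le\gamma A_k/2$. Smoothness and convexity at $c^k$ therefore give

$$A_kM(x^k)\le A_{k-1}M(x^{k-1})+a_kF^\star+a_k\langle\nabla M(c^k),z^k-x_F\rangle+\tfrac14\|z^k-z^{k-1}\|^2.$$

The projection step gives

$$a_k\langle\nabla M(c^k)+e^k,z^k-x_F\rangle\le\tfrac12\|z^{k-1}-x_F\|^2-\tfrac12\|z^k-x_F\|^2-\tfrac12\|z^k-z^{k-1}\|^2.$$

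By Young's inequality,

$$-a_k\langle e^k,z^k-x_F\rangle\le a_k^2\|e^k\|^2+\tfrac14\|z^k-z^{k-1}\|^2-a_k\langle e^k,z^{k-1}-x_F\rangle.$$

Sum these three inequalities over $k$ and take expectations. Since $A_K\ge\gamma K^2/8$ and $\sum_ka_k^2\le a_KA_K$,

$$\mathbf EM(x^K)-F^\star\le\frac{4\,\mathbf E\|x^0-x_F\|^2}{\gamma K^2}+\frac{K\gamma}4\cdot\frac\varepsilon{K\gamma}+2R\cdot\frac\varepsilon{8R}\le\frac{3\varepsilon}4.$$

The last call of PROX gives $\mathbf EF(\hat x)\le\mathbf EM(x^K)+\varepsilon/4$. The bound for $f$ follows from $f\le F\le f+\frac12L\rho^2$.

**3) Rounds.** Our choice of $B$ gives $J\le1+\sqrt{\log_2\kappa}$ and $\lambda\le B^J\le B\lambda$. So $8^JB^{O(1)}=\tilde{\mathcal O}(1)$ and $K\le9\sqrt{\kappa/\lambda}$.

By Theorem 1, computing $y_l$ takes $\tilde{\mathcal O}(\lambda+2^lK\nu)$ rounds. It is needed with probability $O(2^{-l})$, and only for $l\le\bar l$. The expected total is

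$$\tilde{\mathcal O}(K\lambda+K^2\nu)=\tilde{\mathcal O}\big(\sqrt{\kappa\lambda}+\kappa\nu/\lambda\big).$$

This is $\tilde{\mathcal O}(\sqrt\kappa)$ if $\nu\le\kappa^{-1/2}$, and $\tilde{\mathcal O}(\nu)$ if $\nu\ge\kappa$. In between it is $\tilde{\mathcal O}(\kappa^{2/3}\nu^{1/3})$.

**4) Restarts and precision.** If $\kappa=LR^2/\varepsilon$, then (14) holds for $x^0=0$. Otherwise keep $\kappa=L/\mu$ and use the targets $2^i\varepsilon,\dots,2\varepsilon,\varepsilon$, where $i$ is the least integer with $2^{i+1}\varepsilon\ge3LR^2$. By (7) and induction, each run starts with expected error at most twice its target. Strong convexity then gives (14). The restarts add one logarithmic factor.

All arguments of Grad and Diff lie in $\mathcal X$, so (3) applies to every query. There are $O(\log(LR^2/\varepsilon))$ possible values of $r$, which bounds the header. ∎

### B.5 Proof of Theorem 3

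By rescaling, take $\rho^2=d$ and $L=3/2$. Let $k\ge4$ be the least integer with $2^k\ge2nT$, so that $k\le d$.

Fix a nondecreasing $C^2$ function $\chi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(w)=\chi_0(kw)$. For $\pi\in\{\pm1\}^k$ and $u\in\mathbb R^k$, let $\psi_\pi(u)=\prod_j\chi(\pi_ju_j)$. These functions are supported on different orthants. Their gradients have norm $O(k^{3/2})$, and their Hessians have norm $O(k^3)$.

Form $\lfloor d/k\rfloor$ disjoint blocks $x_{[i]}$ of $k$ coordinates. With independent uniform signs $\sigma_{i,\pi}$, define

$$f(x)=\tfrac12\|x\|^2+a\sum_{i,\pi}\sigma_{i,\pi}\psi_\pi(x_{[i]}),\qquad a=c_0k^{-3}.$$

For small $c_0$, the Hessian lies between $\frac12I$ and $\frac32I$. In each block the perturbation has gradient of norm at most $1/(2k)$. In particular, the minimizers of $f$ and $F$ have norm at most $\sqrt d\le R$.

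The smoothing of $\psi_\pi$ is $\prod_j\bar\chi(\pi_ju_j)$, where $\bar\chi=\chi*\mathcal N(0,1)$. For $|w|\le1/k$ we have $\bar\chi(w)\ge\frac12-\frac1k$ and $\bar\chi'(w)\ge c$. So for $\|u\|\le1/k$, the gradient of this smoothing has squared norm at least $ck4^{-k}$.

A query depends on at most one sign in each block. Reveal these signs, and condition on them and on the randomness of the method. The $U_i\le2^k$ remaining signs of block $i$ are still independent and uniform.

- If $\|\hat x_{[i]}\|\le1/k$, these signs give $\nabla_{[i]}F(\hat x)$ a variance of at least $ca^2k4^{-k}U_i$.
- Otherwise $\|\nabla_{[i]}F(\hat x)\|^2\ge1/(4k^2)$, which is larger.

Since $\mathbf EU_i\ge2^k-nT\ge2^{k-1}$, summing over the blocks gives

$$\mathbf EF(\hat x)-F^\star\ge\tfrac13\mathbf E\|\nabla F(\hat x)\|^2\ge c\,d\,k^{-6}2^{-k}.\qquad∎$$

### B.6 Proof of Theorem 4 (Fixed Formats)

Rescale so that $L=36$, $R=3$ and $\varepsilon=r^2/4$. Then $\sqrt\kappa=36/r$, $\mu=r^2/36$, and $|\mathcal C|\le(A/r)^d$ with $A=36\cdot2^q$. Put

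$$\theta=\frac1{15000A^2},\qquad s=\frac{\theta r}2,\qquad M=\frac{s^2}{4r},\qquad K=\Big\lfloor\frac{M^2}{r^4}\Big\rfloor=\Big\lfloor\frac{\theta^4}{256r^2}\Big\rfloor.$$

It suffices to show $T>(K-1)/4$ when $K\ge2$. In that case $r\le\theta^2$.

Let $k=K+\lceil C_1r^{-2}\ln(4nK)\rceil$ for a large absolute constant $C_1$. The assumption on $d$ gives $d\ge k\log_2(8/(\theta r))$.

**1) A subspace that the format cannot follow.** We find a point $x_0$ with $\|x_0\|\le1$ and an orthogonal projector $P$ with a $k$-dimensional kernel such that the set

$$\mathcal C_0=\{p\in\mathcal C:\ \|p-x_0\|\le4,\ \|P(p-x_0)\|\le4r\}$$

has two properties:

- (a) $\|P(p-x_0)\|>2s$ for all $p\in\mathcal C_0$;
- (b) if $p,p'\in\mathcal C_0$ and $\|p-p'\|>r$, then $\|P(p-p')\|>2s$.

Draw $x_0$ uniformly from the unit ball, and draw $P$ uniformly and independently. A product of two unit balls lies in a ball of radius $\sqrt2$. So for fixed $p$ and $w\ge\theta r/8$, comparing volumes gives

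$$\Pr\big(\|P(p-x_0)\|\le w\mid P\big)\le2^{d/2}w^{d-k}\le(3w)^d.$$

The same bound holds for $\Pr(\|Pu\|\le w)$ with a fixed unit vector $u$, because $\|Pu\|$ stochastically dominates $\|Px_0\|$. In particular, (a) fails with probability at most $(3A\theta)^d\le4^{-d}$.

For (b), consider the scales $w\in\{2r,4r,\dots\}\cap(0,16]$. There are at most $d$ of them. Call $p\in\mathcal C$ *heavy* at scale $w$ if more than $(50Aw/r)^d$ points of $\mathcal C$ lie within distance $w$ of it.

The heavy points are covered by at most $(50w)^{-d}$ balls of radius $2w$. If a heavy point is in $\mathcal C_0$, the center $p'$ of its ball has $\|P(p'-x_0)\|\le4w$. This has probability at most $(12/50)^d\le4^{-d}$.

The expected number of pairs that violate (b), with $p$ not heavy and $w/2<\|p-p'\|\le w$, is at most

$$(A/r)^d\,(50Aw/r)^d\,(6\theta r/w)^d\,(12r)^d=(3600A^2\theta)^d\le4^{-d}.$$

The total failure probability is at most $(2d+1)4^{-d}<1$. Fix a good pair $(x_0,P)$ and move the origin to $x_0$.

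**2) The hard function.** Let $v_1,\dots,v_K$ be a uniformly random orthonormal family in $\ker P$, and let $\ell_i(x)=-M\langle v_i,x\rangle$. The *pieces of index $i$* are $\ell_i$ and the functions

$$\ell_i(x)+\big(s^2-\|P(x-p)\|^2\big)_+,$$

where $p\in\mathcal C_0$ and either $i=1$ or $\langle v_{i-1},p\rangle\ge2r$. Let $g_j$ be the maximum of all pieces of index at most $j$. It depends only on $v_1,\dots,v_j$ and is $3s$-Lipschitz.

Let $\mathcal B$ be the unit ball of $\ker P$. Let $\psi(w)=(w+r^2/2)^2/(2r^2)$ for $|w|\le r^2/2$, and $\psi(w)=w_+$ otherwise. Define

$$G_j(x)=\min_y\big\{g_j(y)+12\|y-x\|^2\big\},\qquad W(x)=r\sqrt{r^2+\operatorname{dist}^2(x,\mathcal B)}-2r^2,$$

$$f^{(j)}(x)=G_j(x)+\psi\big(W(x)-G_j(x)\big)+2\|Px\|^2+\tfrac\mu2\|x\|^2.$$

The hard function is $f=f^{(K)}$.

We check that it is admissible. The function $g_j(y)+\|Py\|^2$ is convex, and the quadratic form $12\|y-x\|^2+2\|Px\|^2-\|Py\|^2$ is nonnegative. Hence $G_j+2\|Px\|^2$ is convex. It is $28$-smooth because $G_j-12\|x\|^2$ is concave. The function $W$ is convex, $1$-smooth and $r$-Lipschitz.

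The map $(a,a')\mapsto a+\psi(a'-a)$ is convex and nondecreasing in both arguments. It commutes with adding a common term and exceeds $\max\{a,a'\}$ by between $0$ and $r^2/8$. So $f^{(j)}$ is $\mu$-strongly convex, with smoothness constant at most $28+(r+3s)^2/r^2+\mu\le36$.

At $x^\circ=K^{-1/2}\sum_iv_i$, property (a) gives $G_K\le-M/\sqrt K\le-r^2$, and $W=-r^2$. Thus $f^\star\le-0.86r^2$. Since $f\ge W$, the minimizer is within distance $2$ of $x_0$, so it lies in $\mathcal X$.

**3) A query reveals at most one direction.** Call a point $p$ *$j$-blind* if $\|p\|>4$, or if $|\langle v_l,p\rangle|\le r/4$ for all $l\ge j$. We claim that $f=f^{(j)}$ near every $j$-blind $p\in\mathcal C$.

Either of two conditions is sufficient:

- $W(p)-G_K(p)>r^2/2$. Since $G_j\le G_K$, both smoothed maxima then equal $W$ near $p$.
- $g_K=g_j$ on the ball $\mathcal U$ of radius $s/2$ around $p$. This suffices because the minimum defining $G_j(x)$ is attained within $s/4$ of $x$.

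If $\|p\|>4$, the first condition follows from $G_K(p)\le M\|p\|+s^2$ and $W(p)\ge r(\|p\|-1)-2r^2$.

Now let $\|p\|\le4$. For $l\ge j$ we have $\ell_l\le Mr/2=s^2/8$ on $\mathcal U$. There are three cases.

*Case $p\in\mathcal C_0$.* A point $p'$ that defines a piece of index $l>j$ has $\langle v_{l-1},p'\rangle\ge2r$, so $\|p-p'\|>r$. By (b), its added term vanishes on $\mathcal U$. All pieces of index above $j$ are therefore at most $s^2/8$ there.

Let $i\le j$ be the first index with $\langle v_i,p\rangle<2r$. Then $p$ defines a piece of index $i$. On $\mathcal U$ this piece is at least $\frac34s^2-\frac94Mr=\frac3{16}s^2$. So the second condition holds.

*Case $p\notin\mathcal C_0$ and $\max_i\ell_i(p)\le r^2$.* Here $\|Pp\|>4r$, so $W(p)\ge2r^2$, while $G_K(p)\le r^2+s^2$. The first condition holds.

*Case $\ell_i(p)>r^2$ for some $i$.* Then $i<j$. On $\mathcal U$ we have $\ell_i>\frac98s^2$, which exceeds every piece of index above $j$. The second condition holds.

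**4) Conclusion.** Run the method for at most $K-1$ rounds, answering round $j$ with $f^{(j)}$. The queries of round $j$ depend only on $v_1,\dots,v_{j-1}$ and on the randomness of the method. Given these, each $v_l$ with $l\ge j$ is a uniform unit vector in a space of dimension at least $k-K$.

By concentration on the sphere and a union bound, the following event has probability at least $3/4$: all queries of each round $j$ are $j$-blind, and the output, if there is one, is $K$-blind. By step 3, on this event the run coincides with the run on $f$.

If $T\le(K-1)/4$, the run on $f$ stops within $K-1$ rounds with probability at least $3/4$. Its output is then $K$-blind with probability at least $1/2$. At a $K$-blind point, either $W>0$ or $G_K\ge-Mr/4-M^2/48\ge-r^2/50$. Hence

$$\mathbf E\big[f(\hat x)-f^\star\big]\ge\tfrac12\cdot0.84\,r^2>\varepsilon.$$

This average includes the choice of $v_1,\dots,v_K$, so the method fails on some fixed choice. ∎
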